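# Almost Envy-Free Allocations of Additive Chores with Entitlements: How Far Can Impossibility Go?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study approximate weighted envy-freeness up to any chore (XWEF) for $n$ agents with additive costs and arbitrary positive weights. Hajiaghayi, Springer, and Yami ruled out factors below $\sqrt\varphi\approx1.272$ for two agents, where $\varphi$ is the golden ratio, and below $1.214$ for three agents. We bound how far these impossibility results can be strengthened.

For two agents they cannot be strengthened at all: a $\sqrt\varphi$-XWEF allocation always exists and can be found in polynomial time. For every larger $n$, we extend the lower bound of $\sqrt\varphi$ and prove that a $\frac{1+\sqrt{13}}2$-XWEF allocation always exists. The optimal factor therefore lies between $1.272$ and $2.303$ for every $n\ge2$. The general guarantee is an existence result based on a fixed-point argument, and the exact factor for $n\ge3$ remains open.

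## 1 Introduction

When indivisible chores are divided, an envy-free allocation may not exist. A standard relaxation is *envy-freeness up to any chore* (EFX): an agent's envy must vanish whichever chore is removed from her bundle. For agents with additive costs and equal obligations, EFX can always be achieved up to a factor of 2 (Garg and Murhekar 2026).

Obligations are often unequal, as when full-time and part-time staff share duties. Hajiaghayi, Springer, and Yami (2024) introduced the weighted notion, XWEF, and showed that it can fail by a constant factor even for two agents. Their examples have at most five chores and no matching guarantee. This leaves open whether more chores, more agents, or more widely spread weights can force an arbitrarily large factor. We show that for additive costs they cannot.

| | Earlier lower bound | Lower bound | Guarantee |
|---|---|---|---|
| $n=2$ | $\sqrt\varphi$ | $\sqrt\varphi$ | $\sqrt\varphi$ (Thm. 3) |
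| $n=3$ | $1.214$ | $\sqrt\varphi$ (Thm. 2) | $2.303$ (Thm. 5) |
| $n>3$ | $>1$; $1.1$ for $n=4$ | $\sqrt\varphi$ (Thm. 2) | $2.303$ (Thm. 5) |

*Table 1: Bounds on the best XWEF factor for additive costs and arbitrary weights. The earlier bounds in the last row use equal weights (He and Tao 2026; Qin et al. 2026).*

### 1.1 Our Contributions

In Section 3.1 we extend the two-agent counterexample to every $n$. In Section 3.2 we prove that it is optimal for two additive agents. Cut-and-choose handles all weight ratios outside one short interval. Inside that interval, the main tool is a family of five bundles, each acceptable to the lighter agent, that together cover every chore twice.

Section 4 proves our main result, the factor $\frac{1+\sqrt{13}}2$ for any number of additive agents. In the allocation we construct, each agent either has at most one chore or meets the bound without removing any chore. No factor below 2 is possible for this stronger property.

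The proof gives the most expensive chores, one each, to the lightest agents and divides the rest by prices. A single fixed point selects both the prices and the number of light agents. It may leave one agent on the borderline between the two roles, and most of the work concerns that agent.

### 1.2 Further Related Work

For equal weights, the best EFX factor for additive chores fell from $O(n^2)$ (Zhou and Wu 2024) to 4 (Garg, Murhekar, and Qin 2025) and then to 2 (Garg and Murhekar 2026). The factor $3+\varepsilon$ is achievable in polynomial time (Murhekar 2026; Qin et al. 2026). The factors 4 and 2 are obtained by *chore swaps*, in which an envious agent trades one costly chore for the envied agent's whole bundle. With unequal weights, that chore may be too small a load for its recipient.

For unequal weights, envy-freeness up to *one* chore is achievable (Hajiaghayi, Springer, and Yami 2024; Wu, Zhang, and Zhou 2023), even together with Pareto optimality (Mahara 2026). Exact XWEF is achievable for binary additive costs (Lin, Wu, and Zhou 2026). For goods, Neoh and Teh (2025) give a $1/4$-approximation for two agents. We know of no published constant-factor XWEF guarantee for general additive costs and weights.

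Several of our tools are borrowed. Choosing cost multipliers by a covering lemma is due to Igarashi and Meunier (2025). Mahara (2026) combined it with prices and a forest of ties, and his argument is the closest to our Lemma 6. Rounding along such a graph goes back to Lenstra, Shmoys, and Tardos (1990). Our final exchanges are inspired by chore swaps, but they always leave the single chore with the same borderline agent.

## 2 Preliminaries and Basic Definitions

**Fair Allocation Problem.** There are $n\ge2$ agents with weights $w_1\ge\dots\ge w_n>0$ and a set $M$ of $m$ chores. Agent $i$ has an additive cost function $c_i:2^M\to\mathbb R_{\ge0}$. An allocation $(B_1,\dots,B_n)$ is a partition of $M$. We write $S+e$ and $S-e$ for adding and removing a chore. Let $\hat c_i(S)=\max_{e\in S}c_i(S-e)$, with $\hat c_i(\emptyset)=0$, and let $\varphi=(1+\sqrt5)/2$.

**Fairness Criteria.** We use the approximation notion of Hajiaghayi, Springer, and Yami, together with a strengthening.

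**Definition 1.** An allocation is *$\beta$-XWEF* if for all agents $i\ne j$,
$$\frac{\hat c_i(B_i)}{w_i}\le\beta\,\frac{c_i(B_j)}{w_j}.$$
It is *strongly $\beta$-XWEF* if every agent $i$ with $|B_i|\ge2$ satisfies these inequalities with $c_i(B_i)$ in place of $\hat c_i(B_i)$.

The strong property implies the ordinary one. It cannot be guaranteed for $\beta<2$, as $n+1$ identical chores and equal weights show. Both properties are unaffected by scaling all weights or any one cost function. Both are trivial to achieve when $m\le n$, so we assume $m>n$.

## 3 Weighted Division of Indivisible Chores

### 3.1 General Impossibility

The following instance adds light agents and large chores to the two-agent example of Hajiaghayi, Springer, and Yami.

**Theorem 2.** *For every $n\ge2$ there is an instance with additive costs and $n+2$ chores that has no $\beta$-XWEF allocation for any $\beta<\sqrt\varphi$.*

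*Proof.* Agent 1 has weight $\sqrt\varphi$. All other agents are *light* and have weight 1. The costs are as follows.

| | each of $n$ large chores | $z$ | $o$ |
|---|---|---|---|
| agent 1 | $1$ | $1/\varphi$ | $0$ |
| light agents | $1$ | $0$ | $0$ |

Suppose first that every agent has one large chore. If a light agent also has $z$ or $o$, her comparison with agent 1 requires $1\le\beta/\sqrt\varphi$. Otherwise agent 1 has both, so $\hat c_1(B_1)=1+1/\varphi=\varphi$. Her comparison with a light agent then requires $\varphi/\sqrt\varphi\le\beta$.

Otherwise, some agent $i$ has at least two large chores and some agent $j$ has none. If $i$ is light, then $c_i(B_j)=0$ and no factor suffices. If $i=1$, then $j$ is light and we need $1/\sqrt\varphi\le\beta/\varphi$. Every case forces $\beta\ge\sqrt\varphi$. ∎

### 3.2 Two Agent Procedure

**Theorem 3.** *For two agents with additive costs and arbitrary positive weights, a $\sqrt\varphi$-XWEF allocation exists and can be computed in polynomial time.*

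We first construct the double cover.

**Lemma 4.** *Let $c$ be additive with $c(M)=9$, and suppose that the two largest costs satisfy $x_1+x_2<5$. Then there are five sets such that every chore lies in exactly two of them, and each set $S$ satisfies $\frac54\hat c(S)\le c(M\setminus S)$.*

*Proof.* Process the chores in nonincreasing order of cost. Put the first in sets 1 and 2, the second in sets 3 and 4, and each later chore in the two currently cheapest sets.

Consider the moment before a later chore, of cost $x$, is inserted. Let $D\le9-x$ be the total cost of the earlier chores. Let $a_1\le\dots\le a_5$ be the costs of the sets, which sum to $2D$. We claim that
$$a_1\ge D-x_1-x_2\qquad\text{or}\qquad a_2\le2a_1 .$$
The first alternative holds initially. If $a_1+x\le a_3$, the new smallest cost is $a_1+x$ and the new second smallest is at most $a_2+x$, so either alternative is preserved. Otherwise the new smallest cost is $a_3\ge x_2\ge x$, and the new second smallest is at most $a_1+x\le2a_3$. This proves the claim.

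We have $4a_2\le2D-a_1$. The first alternative gives $a_2\le(14-x)/4\le\frac49(9-x)$, since $x<5/2$. The second gives $a_2\le\frac49D\le\frac49(9-x)$.

Hence a set that receives the chore had cost $a\le\frac49(9-x)$. Afterwards it satisfies $\hat c(S)=a$ and $c(M\setminus S)=9-x-a\ge\frac54a$. Sets with at most one chore satisfy the inequality trivially. ∎

*Proof of Theorem 3.* Scale the weights so that $w_2=1$. Put $\lambda=w_1/\sqrt\varphi$ and $K=\varphi\lambda>1$. We need a bundle $S$ for agent 2 such that
$$\text{(L)}\quad\lambda\,\hat c_2(S)\le c_2(M\setminus S),\qquad\qquad\text{(H)}\quad\hat c_1(M\setminus S)\le K\,c_1(S).$$
If $c_2(M)=0$, take $S=M$. Otherwise scale $c_2$ so that $c_2(M)=9$.

**Case I: $[\lambda,K]$ contains an integer $t$.** We adapt the integer-weight procedure that Hajiaghayi, Springer, and Yami give for goods. Agent 2 forms $t+1$ bundles by adding the chores, in nonincreasing order of cost, to a currently cheapest bundle. Any two bundles $P,P'$ then satisfy $\hat c_2(P)\le c_2(P')$. Let $S$ be the bundle that is costliest for agent 1. Then $t\,\hat c_2(S)\le c_2(M\setminus S)$ and $c_1(M\setminus S)\le t\,c_1(S)$, which give (L) and (H).

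If Case I fails, then $\lambda>1$ and $\lambda/\varphi=K-\lambda<1$. Thus $\lambda<2$, and therefore $K<2$. In the remaining cases we have $K>\varphi$ and $\lambda<2/\varphi<5/4$. Let $b_1,b_2$ be the two costliest chores for agent 2.

**Case II: $c_2(b_1)+c_2(b_2)\ge5$.** The set $R=M\setminus\{b_1,b_2\}$ satisfies (L). If it violates (H), then $z=\max\{c_1(b_1),c_1(b_2)\}>Kc_1(R)$. In that event, give agent 2 only a chore attaining this maximum. Agent 1 then has cost at most $z+z/K\le Kz$, because $K>\varphi$.

**Case III: $c_2(b_1)+c_2(b_2)<5$.** All five sets of Lemma 4 satisfy (L). One of them has $c_1(S)\ge\frac25c_1(M)$, so $c_1(M\setminus S)\le\frac32c_1(S)$ and (H) holds.

Each case requires only sorting and a greedy pass. ∎

## 4 Weighted Division among Any Number of Agents

**Theorem 5.** *For any number of agents with additive costs and arbitrary positive weights, a strongly $\frac{1+\sqrt{13}}2$-XWEF allocation exists.*

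Throughout this section, let
$$\beta=\tfrac{1+\sqrt{13}}2,\qquad\gamma=2/\beta\approx0.869,\qquad\delta=\beta-2\approx0.303 .$$
These constants satisfy
$$3\gamma=2(\beta-1),\qquad\gamma-\delta<2\delta<\tfrac23,\qquad\beta-\gamma>\tfrac43.\tag{1}$$
Call an allocation *fair* if it is strongly $\beta$-XWEF.

A fixed allocation is fair on a closed set of instances, and there are finitely many allocations. It therefore suffices to treat a dense set of instances. We assume that the weights are distinct and that the costs are positive and *generic*. Here generic means that, with $c_0(e)=1$ for all $e$,
$$\prod_{t=1}^{s}c_{i_t}(e_t)\ne\prod_{t=1}^{s}c_{i_{t+1}}(e_t)$$
for all $s\ge2$, distinct chores $e_1,\dots,e_s$, and distinct $i_1,\dots,i_s\in\{0,\dots,n\}$, where $i_{s+1}=i_1$. This excludes only the zeros of finitely many nonzero polynomials.

### 4.1 Prices and Rounding

A *market* consists of an index $k\in[n]$, a threshold $u$ with $w_{k+1}<u\le w_k$ (where $w_{n+1}=0$), and multipliers $\alpha_1,\dots,\alpha_k\in(0,\infty]$, not all infinite. Define
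$$v_i=\alpha_ic_i,\qquad p(e)=\min_{i\in[k]}v_i(e),\qquad r=n-k,$$
and extend the *price* $p$ additively to sets. From now on, the cost of agent $i$ is measured by $v_i$.

The *nodes* of the market are the agents $1,\dots,k$ and a *pool*, numbered 0. A chore $e$ is *eligible* for agent $i$ if $v_i(e)=p(e)\le u$. It is eligible for the pool if $p(e)\ge u$. Every chore is eligible for some node. Let $F_i$ be the set of chores eligible only for node $i$, and call the other chores *shared*. Shared chores have price at most $u$.

The pool's chores will go, one each, to the lightest agents. An agent $j$ with $w_j\le u$ who receives one needs no further protection, and her bundle has price at least $w_j$.

The next two lemmas are proved in Appendix A.

**Lemma 6.** *There is a market in which the bipartite eligibility graph is a forest, $|F_0|\le r$, $p(F_i)\le w_i$ for all $i\in[k]$, and one of the following holds.*

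1. *There are disjoint sets $Q_0,\dots,Q_k$, each eligible for its node, with $|Q_0|\ge r$ and $p(Q_i)\ge w_i$ for $i\in[k]$.*
2. *We have $u=w_k$, and there are disjoint sets $Q_0,\dots,Q_{k-1}$, each eligible for its node, with $|Q_0|\ge r+1$ and $p(Q_i)\ge w_i$ for $i\in[k-1]$.*

Fix this market. The sets $Q_i$ will supply lower bounds on the bundles. For upper bounds, root each component of the forest at a node. Give $F_i$ to node $i$, and give each shared chore to one of its children. We call the result a *rooted packing*. Every node receives at most one shared chore, and the roots receive none. In particular, agent $i$ has cost at most $w_i+u\le2w_i$.

The two kinds of bounds can be combined, even after some chores have been assigned outside the market.

**Lemma 7.** *Let $\ell\le k$, let $D_1,\dots,D_\ell$ be disjoint "side bundles", and let $M'$ be the set of remaining chores. Let $P_0,\dots,P_\ell$ partition $M'$, and let $Q_0,\dots,Q_\ell$ be disjoint subsets of $M'$, with $P_i\cup Q_i$ eligible for node $i$. Suppose that, for an integer $r'$ and a cap $b$, we have $|P_0|\le r'\le|Q_0|$ and $v_i(P_i\cup D_i)\le bw_i$ for $i\in[\ell]$.*

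*Then $M'$ has a partition into sets $X_i\subseteq P_i\cup Q_i$ such that $|X_0|=r'$ and, for every $i\in[\ell]$:*

- *$v_i(X_i\cup D_i)\le bw_i$;*
- *$X_i\supseteq Q_i$ or $v_i(X_i\cup D_i)>bw_i-u$.*

In case 1 of Lemma 6, apply Lemma 7 with no side bundles, $b=2$, $r'=r$, and a packing rooted at the pool. Every agent $i\le k$ gets a bundle of price between $w_i$ and $2w_i$. Giving the pool's chores to the other $r$ agents yields a fair allocation.

In case 2 with $k=1$, do the same with $Q_1=F_1$. Agent 1 has cost at most $2w_1$, and everyone else has one chore of price at least $w_1$. This allocation is also fair.

### 4.2 The Borderline Agent

It remains to treat case 2 with $k\ge2$. Scale the weights and multipliers so that $u=w_k=1$. Put
$$Y=F_k,\qquad\eta=\min_{i\in[k-1]}v_i(Y).$$
The pool has a spare chore for agent $k$, but she can take it only if someone else takes $Y$. If she keeps $Y$, her bundle may be too small.

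We never split $Y$. Let $q(S)=\eta+p(S\setminus Y)$ if $S\supseteq Y$, and $q(S)=p(S)$ if $S\cap Y=\emptyset$. Then $v_i(S)\ge q(S)\ge p(S)$ for all $i\in[k-1]$.

**Rigid nodes.** Root the component of agent $k$ at $k$, root the other components arbitrarily, and let $P$ be a corresponding rooted packing. For a node $j\ne k$ in the component of $k$, write its path from the root as
$$k=j_0,\ e_1,\ j_1,\ \dots,\ e_d,\ j_d=j .$$
Let $e(j)=e_d$ and $\operatorname{top}(j)=e_1$.

An agent $i$ *can hold* a set $S$ if $v_i(F_i\cup S)\le\beta w_i$. The pool can hold $S$ if $|F_0\cup S|\le r+1$. The node $j$ is *linked* if both of the following hold:

- each $e_h$ is eligible only for $j_{h-1}$ and $j_h$;
- no interior node $j_h$, $1\le h<d$, can hold $\{e_h,e_{h+1}\}$.

Nodes in other components are not linked. A linked agent $j$ is *rigid* if $p(F_j)+p(e(j))>\beta w_j-1$. The pool is rigid if it is linked and $|F_0|=r$.

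Since $p(F_i)\le w_i$ and shared chores have price at most 1, we have the following facts.

- **(R1)** Every interior node $j_h$ on the path to a linked node is rigid. If it is an agent, then $p(F_{j_h}+e_{h+1})>w_{j_h}$.
- **(R2)** Every rigid node $j$ has $p(e(j))>\delta$. Applying this to $j_1$ gives $p(\operatorname{top}(j))>\delta$.

For each rigid node $j$, replace $Q_j$ by $P_j=F_j+e(j)$. The lower bounds of Lemma 6 still hold. The sets remain disjoint, because the only other node eligible for $e(j)$ is rigid or is $k$.

A set $S$ is *cheap* for an agent $j<k$ if $v_j(S)\le\min\{1,\,q(S)+\delta\}$. It *jams* $j$ if $j$ is rigid and
$$p(F_j)+p(e(j))+v_j(S)>\beta w_j .$$
If $S$ is disjoint from $F_j$, is cheap for $j$, and jams $j$, then
$$q(F_j\cup S)>\beta w_j-1-\delta\ge w_j.\tag{2}$$
Thus a jammed agent can take $S$, pass on $e(j)$, and still have a large enough bundle. The next lemma says when a chain of such moves disposes of $Y$.

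**Lemma 8.** *Let $a_1,\dots,a_t\in[k-1]$ be distinct agents, with $a_1,\dots,a_{t-1}$ rigid. Put $S_1=Y$ and $S_{s+1}=\{e(a_s)\}$ for $s<t$. Suppose that each $S_s$ is cheap for $a_s$. Suppose also that, for $s<t$, the set $S_s$ jams $a_s$ and $v_{a_s}(S_s)\le p(e(a_s))$. Then a fair allocation exists in each of the following cases.*

1. *$S_t$ does not jam $a_t$.*
2. *$S_t$ jams $a_t$, and $Y+\operatorname{top}(a_t)$ is cheap for $a_1$.*

*Proof.* We apply Lemma 7 with $\ell=k-1$, $b=\beta$ and $r'=r+1$. We will arrange that every nonempty side bundle is cheap for its holder and that $q(Q_i\cup D_i)\ge w_i$ for all $i\in[k-1]$.

This suffices. Each resulting bundle costs its holder at most $\beta w_i$. It either contains $Q_i\cup D_i$ or has $q$-value above $\beta w_i-1-\delta\ge w_i$. Giving the pool's chores to agents $k,\dots,n$ then yields a fair allocation.

Set $D_{a_s}=S_s$ for all $s$. For $s<t$, delete $e(a_s)$ from $P_{a_s}$ and $Q_{a_s}$. These agents' costs do not increase, and (2) gives their lower bounds. It remains to make room for $S_t$ at $j=a_t$.

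*Case 1.* If $j$ is linked, then $v_j(P_j\cup S_t)\le\beta w_j$ already. For rigid $j$ this is the hypothesis, and for non-rigid $j$ it follows from $v_j(S_t)\le1$. If $j$ lies outside the component of $k$, re-root her component at $j$.

Otherwise, take the first place on the path from $k$ to $j$ where linkedness fails.

- If $e_h$ has a third eligible node, that node is a child of $e_h$. Assign $e_h$ to it in $P$.
- If $j_h$ can hold $\{e_h,e_{h+1}\}$, make no change to $e_h$.

In both situations, assign $e_{h+1},\dots,e_d$ in $P$ to $j_h,\dots,j_{d-1}$, respectively. Nodes beyond the failure are not linked, so none of the deleted chores $e(a_s)$ is reassigned.

Agent $j$ now has only $F_j\cup S_t$, of cost at most $w_j+1$. Every other node has at most one shared chore or side bundle, except for $j_h$ in the second situation. That node can hold $\{e_h,e_{h+1}\}$. If it is some $a_s$, its side bundle replaces $e_h$ at no greater cost. All upper bounds therefore hold.

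*Case 2.* Here $j$ is rigid. Let $a_s$ be the first agent of the chain with $\operatorname{top}(a_s)=\operatorname{top}(j)$. The chain $a_1,\dots,a_s$ also satisfies the hypotheses of case 2, so we may assume $s=t$. Then no earlier agent of the chain lies on the path to $j$.

In both $P$ and $Q$, move $e_h$ from $j_h$ to $j_{h-1}$ for $2\le h\le d$. Move $e_1$ from $j_1$ into the side bundle of $a_1$, which remains cheap. Interior agents meet their lower bounds by (R1), an interior pool keeps $r+1$ chores, and $j$ meets her lower bound by (2). Every agent $i$ has cost at most $w_i+1$. ∎

We next build an allocation in which agent $k$ keeps $Y$. Given a partition $X$, call a rigid agent $j$ *pinned* if $e(j)\in X_j$ and $p(X_j-e(j))<\gamma w_j$.

**Lemma 9.** *There is a partition $X_0,\dots,X_k$ of $M$ into eligible sets with $|X_0|=r$, $p(X_i)\le2w_i$ for $i\in[k]$, and $p(X_i)\ge\gamma w_i$ for $i\in[k-1]$, such that:*

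1. *If $q(X_k)<\gamma$, every rigid agent $j$ with $\operatorname{top}(j)\notin X_k$ is pinned.*
2. *If $X_k$ contains $\operatorname{top}(j)$ for no rigid node $j$, then $|X_k\setminus Y|\le1$ and $p(X_i)\ge w_i$ for $i\in[k-1]$.*

*Proof.* Apply Lemma 7 with no side bundles, $Q_k=Y$, $b=2$, $r'=r$, and a packing rooted at the pool. The resulting partition satisfies the stated bounds and the conclusion of part 2. Note that every partition into eligible sets has $F_i\subseteq X_i$.

Suppose that $q(X_k)<\gamma$ and that some rigid node $j$ with $\operatorname{top}(j)\notin X_k$ is not a pinned agent. Choose such a node $j=j_d$ closest to $k$. Then $j_1,\dots,j_{d-1}$ are pinned agents.

The node $j_{d-1}$ does not hold $e_d$. For $d=1$ this is the assumption on $\operatorname{top}(j)$. For $d>1$ it follows from (R1), because $j_{d-1}$ is pinned. Hence $e_d\in X_j$. A rigid pool holds only $F_0$, so $j$ is an agent. As she is not pinned, $p(X_j-e_d)\ge\gamma w_j$.

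Move each $e_h$ from $j_h$ to $j_{h-1}$. An interior agent $i$ now has price above $w_i$ by (R1), and below $\gamma w_i+1\le2w_i$. Agent $k$ has price below $\gamma+1<2$. All the bounds are preserved, and $X_k$ gains $\operatorname{top}(j)$.

Repeat while possible. The process ends because $X_k$ grows, and part 1 then holds. The hypothesis of part 2 can hold only if no move was made. ∎

*Proof of Theorem 5.* Suppose that no fair allocation exists. Take $X$ from Lemma 9, and give the pool's chores to agents $k+1,\dots,n$. If $q(X_k)\ge\gamma$, this allocation is fair, since $2/\gamma=\beta$. Hence $\eta\le q(X_k)<\gamma$.

Let $a$ be an agent attaining $\eta$. Then $Y$ is cheap for $a$, so Lemma 8 with $t=1$ shows that $Y$ jams $a$. In particular, $\eta>\beta w_a-w_a-1\ge\delta$. We will also use that, whenever a set $S$ jams a pinned agent $j$,
$$p(e(j))+v_j(S)>(\beta-\gamma)w_j\ge\beta-\gamma.\tag{3}$$

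**Case I: $q(X_k)<\gamma-\delta$.** By (R2), $\eta>\delta$ and (1), the set $X_k$ contains no top of a rigid node. So $a$ is pinned, and part 2 of Lemma 9 applies. Let $x=p(X_k\setminus Y)$. By (3) and (1),
$$1\ge p(e(a))>\beta-\gamma-\eta>\beta-2\gamma+\delta+x=\gamma+x .$$
Give $Y$ to $a$, and give $e(a)$ to $k$ as her only chore. If $X_k\setminus Y$ contains a chore, that chore is shared and has price below 1. It is therefore eligible for some agent $i<k$, and we give it to that agent.

Every agent $i<k$ now has cost at most $(2+x)w_i$. Every agent $j$ has a bundle of $q$-value at least $(\gamma+x)w_j$, where for $a$ we use (2). Since $(2+x)/(\gamma+x)\le2/\gamma=\beta$, the allocation is fair, a contradiction.

**Case II: $q(X_k)\ge\gamma-\delta$.** We perform a sequence of exchanges. Throughout, $X$ denotes the initial partition and $Z$ denotes the current bundle of agent $k$, initially $X_k$. In exchange $t$, an agent $a_t$ takes $Z$ and gives $e(a_t)$ to $k$. The following invariants hold before exchange $t$.

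- **(I1)** The agents $a_1,\dots,a_{t-1}$ are distinct and satisfy the conditions that Lemma 8 places on them. If $t>1$, every $S$ with $Y\subseteq S\subseteq X_k$ is cheap for $a_1$.
- **(I2)** Every agent $i<k$ has a bundle of cost at most $2w_i$ and $q$-value at least $\gamma w_i$.
- **(I3)** $q(Z)\ge\gamma-\delta$. If $t>1$, then $q(Z)>2/3$, and each $a_s$ with $s<t$ has cost below $\gamma w_{a_s}+q(Z)$.

Agent $k$ meets her fairness constraints initially by Lemma 9, and afterwards because she has one chore. By (I2), any violation is therefore by an agent $j<k$ toward $k$. Since the allocation is not fair, there is such a $j$. Her cost exceeds $\beta w_jz$, where $z=v_j(Z)$.

By (I2), $z<\gamma$, so $Z$ is cheap for $j$ by (I3). If $t=1$, every $S$ with $Y\subseteq S\subseteq Z$ is also cheap for $j$, because $v_j\ge p$ on $Z\setminus S$. Moreover, $\gamma=\frac23(\beta-1)$ gives
$$z>\tfrac23\ \Longrightarrow\ \gamma w_j+z<\beta w_jz.\tag{4}$$
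Since $z\ge q(Z)$, (I3) and (4) show that $j$ is none of $a_1,\dots,a_{t-1}$. She therefore still holds $X_j$. Set $a_t=j$.

By case 1 of Lemma 8, the set $S_t\subseteq Z$ jams $j$. By case 2, $\operatorname{top}(j)\notin X_k$. Thus $j$ is pinned, and (3) gives $p(e(j))+z>4/3$. If $p(e(j))\le z$, then $z>2/3$ and her cost is below $\gamma w_j+z$, contradicting (4). Hence
$$p(e(j))>\max\{z,\,2/3\}.$$

Perform the exchange. The cost of $j$ decreases to below $\gamma w_j+z$, and her new bundle has $q$-value at least $w_j$ by (2). The value $q(Z)$ increases to $p(e(j))$. All three invariants are preserved.

The exchanges therefore continue forever, each with a new agent, which is impossible. ∎

## 5 Conclusions and Future Work

For additive costs, the optimal XWEF factor is exactly $\sqrt\varphi$ for two agents. For every larger number of agents it lies in $[\sqrt\varphi,\frac{1+\sqrt{13}}2]$. We have not closed this gap, and our general guarantee is weaker than the factor 2 known for equal weights. We also leave open whether a constant factor can be computed in polynomial time for arbitrary $n$ and weights.

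The constant guarantee does not extend to submodular costs. Take the cost functions of Lin, Wu, and Zhou (2026, Example 3.6), namely $c_1(S)=|S|$ and $c_2(S)=\min\{|S|,1\}$. Use an integer weight $w_1=W$, weight $w_2=1$, and $m=W^2+2$ chores. If agent 2 has at least two chores, she needs a factor of at least $W$. Otherwise agent 1 does. No factor below $\sqrt{m-2}$ is therefore achievable.

## A Omitted Proofs

We use a classical variant of the Knaster–Kuratowski–Mazurkiewicz lemma, and include its short proof.

**Lemma 10.** *Let closed sets $C_0,\dots,C_n$ cover a simplex with barycentric coordinates $z_0,\dots,z_n$. If each $C_i$ contains the facet $\{z_i=0\}$, then the sets have a common point.*

*Proof.* Let $d_i(z)$ be the distance from $z$ to $C_i$ in the maximum norm on these coordinates. Then $d_i(z)\le z_i$, so
$$z_i\mapsto z_i-d_i(z)+\frac1{n+1}\sum_jd_j(z)$$
maps the simplex continuously to itself. At a Brouwer fixed point, all the $d_i$ are equal. One of them is zero because the sets cover the simplex, so all are zero. ∎

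*Proof of Lemma 6.* Write $u(y)=\sum_iy_i$, and consider the simplex
$$\Delta=\{y\in\mathbb R^n_{\ge0}:u(y)\le w_1\}.$$

**Prices.** For $y\ne0$, let $\pi(e)=\min_{i:y_i>0}c_i(e)/y_i$. This is continuous in $y$, being the reciprocal of $\max_iy_i/c_i(e)$. Sort these values as $\pi^{(1)}\ge\dots\ge\pi^{(m)}$.

Define $T(y)=\pi^{(1)}$ when $u(y)\le w_n$. When $u(y)=(1-\theta)w_{k+1}+\theta w_k$ with $k<n$ and $\theta\in[0,1]$, define
$$T(y)=(1-\theta)\,\pi^{(n-k)}+\theta\,\pi^{(n-k+1)}.$$
The function $T$ is positive and continuous on $\Delta\setminus\{0\}$.

Use the threshold $u=u(y)$ and the multipliers $\alpha_i=u/(Ty_i)$, with $\alpha_i=\infty$ when $y_i=0$. Define $p$, eligibility and the sets $F_i$ as in Section 4.1, for now with all $n$ agents as nodes. Then $p=u\pi/T$ is continuous in $y$.

Let $k(y)$ be the largest index $k$ with $w_k\ge u$. By the choice of $T$,
$$|\{e:p(e)>u\}|\le n-k(y)\le|\{e:p(e)\ge u\}|.\tag{5}$$

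**The covering.** For $i\in[n]$, let
$$C_i=\{y:y_i=0\}\cup\{y:y_i>0,\ u(y)\le w_i,\ p(F_i)\le w_i\}.$$
This set is closed. Indeed, membership in $F_i$ is given by strict inequalities. So if $y_i>0$, then $F_i(y)\subseteq F_i(y')$ for all $y'$ near $y$, and the bound on $p(F_i)$ passes to the limit.

Let $C_0$ be the union of the facet $\{u=w_1\}$ and the closure of $\Delta\setminus\bigcup_{i\ge1}C_i$. Lemma 10 gives a point $y$ in all of $C_0,\dots,C_n$.

Every point with $0<u\le w_n/m$ has $p(M)\le mu\le w_n$, and so lies in $C_1$. Hence $0\notin C_0$ and $y\ne0$. Put $k=k(y)$. For $j>k$, membership in $C_j$ forces $y_j=0$, so $y$ defines a market on the agents $1,\dots,k$. For $i\le k$, membership in $C_i$ gives $p(F_i)\le w_i$. Inequality (5) gives $|F_0|\le n-k$.

**The forest.** Put $\alpha_0=u$. The nodes eligible for $e$ are exactly those minimizing $\alpha_ic_i(e)$. Suppose the eligibility graph had a cycle. Multiplying the ties around it and cancelling the multipliers would contradict genericity.

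**The sets $Q_i$.** If $u=w_1$, then $k=1$ and $T=\pi^{(n)}$. At least $n$ chores are then eligible for the pool, and case 2 holds.

Otherwise, $y$ is a limit of points $y^t$ outside $C_1\cup\dots\cup C_n$. Pass to a subsequence on which the index $k'=k(y^t)$ and the sets
$$Q_0=\{e:p_{y^t}(e)\ge u(y^t)\},\qquad Q_i=F_i(y^t)\quad(i\in[k'])$$
are constant. These sets are disjoint, and by continuity each is eligible for its node at $y$. Inequality (5) gives $|Q_0|\ge n-k'$. For $i\le k'$, the condition $y^t\notin C_i$ gives $p_{y^t}(Q_i)>w_i$, so $p(Q_i)\ge w_i$ in the limit.

The weights are distinct and $u(y^t)\to u$. Hence either $k'=k$, or $k'=k-1$ and $u=w_k$. These are cases 1 and 2, respectively. ∎

*Proof of Lemma 7.* Initially give each $Q_i$ to node $i$, and assign the other chores of $M'$ according to $P$. Call the pool *overfull* if it has more than $r'$ chores. Call an agent overfull if $v_i(X_i\cup D_i)>bw_i$.

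An overfull node $i$ holds a chore outside $P_i$. Move that chore to its owner under $P$, and repeat. Each chore moves at most once, so the process ends with no node overfull and with $X_i\subseteq P_i\cup Q_i$.

The pool starts with at least $r'$ chores and loses one only when overfull, so it ends with exactly $r'$. An agent who never loses a chore keeps $Q_i$. Any other agent has cost above $bw_i-u$ just after her last loss, because an eligible chore costs her at most $u$. Her cost does not decrease afterwards. ∎
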